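# Sharp global lower second-order models and the limits of their aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much a second-order oracle reveals about the values of a convex function with Lipschitz continuous Hessian. For one test point, we find the best global lower model up to an absolute constant. It replaces the scalar contracting coefficient of Doikov and Nesterov by a matrix, and the gain can be arbitrarily large. For several test points, we prove that aggregation can lose almost all the accuracy that the data allow. For every $N$, already in the plane, the maximum of all valid $N$-point lower models can be worse than the bound from the complete data by an arbitrary factor. Consequently, convex functions with Hölder continuous Hessian admit no interpolation conditions on a bounded number of points, even if an arbitrary constant factor may be lost in the smoothness. The only exception is dimension one.

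## 1 Introduction

Global lower bounds are the main source of guarantees in Convex Optimization. At the first order, they are well understood. The best bound from one test point is the tangent plane, and the best bound from many points is the maximum of these planes. If the gradient is Lipschitz continuous, the bounds improve. Still, all available information is contained in one inequality, written for every pair of points [2, 14].

At the second order, Lipschitz continuity of the Hessian gives the cubic *upper* model of Nesterov and Polyak [12]. Doikov and Nesterov [5] combined this assumption with convexity and obtained a global second-order *lower* model. Their Contracting-Domain Newton Method uses one such model per step, and their Aggregating Newton Method minimizes a weighted sum of them. The contracting scheme was later extended to tensor methods [6] and studied for stochastic problems [1]. These works use the models to prove rates of convergence. They do not ask whether the models exhaust the information given by the oracle.

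This question belongs to interpolation theory. Without convexity, Whitney's theorem [15] shows that two-point Taylor inequalities describe second-order data completely, up to a factor in the smoothness constant that depends on the dimension. For function values alone, it suffices to test subsets of bounded size. This is the *finiteness principle* of Brudnyi and Shvartsman [4], proved for all orders by Fefferman [8]. It survives the constraint of nonnegativity [9].

Less is known under the constraint of convexity. Drake [7] proved finiteness principles for functions with Lipschitz gradient, in the univariate and strongly convex cases. Azagra and Mudarra [3] studied smoother extensions from convex sets. Exact second-order interpolation conditions were obtained for univariate classes in [13]. To our knowledge, it was not known whether a finiteness principle holds for multivariate convex functions with Lipschitz continuous Hessian.

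In this paper, we treat both one test point and many. In Section 3, we present a new lower model and show that it is sharp up to an absolute constant, in every dimension.

In Section 4, we state our main result. No aggregation of lower models, each built on a bounded number of points, comes within a constant factor of the best bound. This already happens in dimension two.

In Section 5, we deduce that the finiteness principle for convex second-order data holds only in dimension one. For interpolation of function values, we show that it also fails in all classes of higher smoothness. Section 6 discusses the scope of the results. The proofs are in the Appendix.

## 2 Problem formulation and notations

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. For $\nu\in(0,1]$ and $H>0$, let $\mathcal F_\nu(H)$ be the class of convex $C^2$ functions on $\mathbb R^n$ such that
$$
\|\nabla^2 f(x)-\nabla^2 f(y)\|\le H\|x-y\|^\nu,\qquad x,y\in\mathbb R^n .
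$$
Lemma 1 of [5] states that, for $h=y-x$ and all $t\in[0,1]$,
$$
f(y)\ge f(x)+\langle\nabla f(x),h\rangle+\frac t2\langle\nabla^2f(x)h,h\rangle-\frac{t^{1+\nu}H\|h\|^{2+\nu}}{(1+\nu)(2+\nu)}. \tag{1}
$$

Suppose that the oracle of $f$ has been called on a finite set $X$. The best lower bound that follows from its answers is the *envelope*
$$
\ell_{X,H}(z):=\inf\bigl\{G(z):\ G\in\mathcal F_\nu(H),\ \ (G,\nabla G,\nabla^2G)=(f,\nabla f,\nabla^2f)\ \text{on }X\bigr\}.
$$
We compare it with the *$N$-point envelope*
$$
\ell^{(N)}_{X,H}(z):=\max_{S\subseteq X,\ |S|\le N}\ell_{S,H}(z).
$$
Any maximum or convex combination of valid lower models, each using at most $N$ test points, lies below $\ell^{(N)}_{X,H}$. The lower bounds given by the linear and quadratic Estimating Functions of [5] are of this kind, with $N=1$.

Our goal is to find $\ell_{\{x\},H}$, and to decide whether $\ell^{(N)}_{X,H}$ approximates $\ell_{X,H}$ for some fixed $N$.

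## 3 Sharp lower model at one point

In this section, $\nu=1$. For $A\succeq0$ and $h\ne0$, denote
$$
m_H(A;h):=\tfrac12\bigl\langle A\,(A+H\|h\|I)^{-1}A\,h,\ h\bigr\rangle .
$$

**Lemma 1.** *For all $f\in\mathcal F_1(H)$, $x\in\mathbb R^n$ and $h\neq0$,*
$$
f(x+h)\ge f(x)+\langle\nabla f(x),h\rangle+m_H(\nabla^2f(x);h). \tag{2}
$$

Let $A=\nabla^2 f(x)$. After maximization in $t$, bound (1) multiplies the quadratic form of $A$ by one scalar. Bound (2) uses the matrix $A(A+H\|h\|I)^{-1}$ instead, so each eigendirection has its own contracting coefficient.

For example, take $A=\operatorname{diag}(0,1)$, $H=1$ and $h=(\cos\alpha,\sin\alpha)$ with small $\alpha$. Then (1) adds $\frac38\sin^4\alpha$ to the tangent plane, while (2) adds $\frac14\sin^2\alpha$. The reason is that (1) uses $f$ only on the segment $[x,x+h]$, whereas (2) also uses points off this segment.

No further improvement of this kind is possible.

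**Theorem 1.** *There is an absolute constant $C\ge1$ such that, for all $n$, $f\in\mathcal F_1(H)$, $x$ and $h\ne0$, with $A=\nabla^2f(x)$,*
$$
m_H(A;h)\ \le\ \ell_{\{x\},H}(x+h)-f(x)-\langle\nabla f(x),h\rangle\ \le\ m_{H/C}(A;h)\ \le\ C\,m_H(A;h).
$$

## 4 Aggregated second-order models

Let us first recall the first-order situation. For convex functions with Lipschitz gradient, each test point confines the unknown pair $(f(z),\nabla f(z))$ to a convex set, and these constraints are sufficient [14]. By Helly's theorem, the best lower bound at $z$ is determined by at most $n+2$ test points.

At the second order, no such statement holds, even approximately.

**Theorem 2.** *Let $n\ge2$, $\nu\in(0,1]$, $N\ge1$ and $M>1$. There exist a $C^\infty$ function $f\in\mathcal F_\nu(1)$, a set $X$ of $6N+27$ points, a point $z$ and $\delta>0$ such that*
$$
\ell^{(N)}_{X,1}(z)\le f(z)-\delta,\qquad\qquad \ell_{X,M}(z)\ge f(z)-\frac{\delta}{M}. \tag{3}
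$$

Thus, the complete data give a bound that is $M$ times more accurate, even when the Hölder constant is overestimated $M$ times. The number of test points does not depend on $M$.

The same gap appears in lower bounds for the optimal value $F^*$ of a composite problem $\min\,(f+\psi)$. Let $\psi=K\|\cdot-z\|$ on a ball containing $X$ and $z$, and $\psi=+\infty$ outside it. The gradients $\nabla G(z)$ are uniformly bounded over all $G\in\mathcal F_\nu(M)$ consistent with the data. Hence, for large $K$, the point $z$ minimizes $G+\psi$ for all these $G$. The complete data then certify the bound $F^*-\delta/M$, while aggregated $N$-point models give at most $F^*-\delta$.

Let us explain the idea of the construction. Suppose that a function of two scalar variables is almost affine on the line $y=0$, and expand it as
$$
a(x)+b(x)\,y+c(x)\,y^2 .
$$
Convexity in $x$ for each $y$ suggests $(b'')^2\le4a''c''$. So $b$ is almost affine wherever $c$ is.

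A test point at height $y$ determines $c$ with error $O(|y|^\nu)$, and $b$ with error $O(|y|^{1+\nu})$. When $b$ is very small, distant test points reveal $c$ but not $b$. We use such points to force $c$, and hence $b$, to be almost piecewise linear with integer knots.

Closer test points force $b$ to almost vanish at the half-integers. This gives $b(i)\approx-b(i-1)$, so information about $b(0)$ travels along a chain of arbitrary length. If any link is removed, the far end becomes free.

## 5 Convex interpolation

A *second-order data set* prescribes values, gradients and Hessians at finitely many points. We say that $\mathcal F_\nu$ has the *finiteness principle* in $\mathbb R^n$ if there are $N$ and $M$ with the following property. Whenever every part of a data set with at most $N$ points has an interpolant in $\mathcal F_\nu(1)$, the whole set has an interpolant in $\mathcal F_\nu(M)$.

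**Theorem 3.** *For every $\nu\in(0,1]$, the class $\mathcal F_\nu$ has the finiteness principle in $\mathbb R^n$ if and only if $n=1$. For $n\ge2$, it also fails when the data consist of all derivatives up to any other fixed order $k\ge0$.*

Therefore, one may add to (1) and (2) all valid inequalities on $N$ points, and the resulting system will still admit data that require an arbitrarily large Hölder constant. Without convexity, Whitney's theorem gives $N=2$. The obstruction comes from using convexity and second-order smoothness together.

For function values, more smoothness does not restore the principle.

**Theorem 4.** *Let $n\ge2$, $m\ge2$, $N\ge1$, and let $\omega$ be any modulus of continuity. There are values prescribed on a finite subset of $\mathbb R^n$ such that:*

1. *any $N$ of them are attained by a convex $C^\infty$ function whose partial derivatives of orders $2,\dots,m$ are bounded by $1$ in absolute value;*
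2. *no convex $C^2$ function whose Hessian has modulus of continuity $\omega$ attains all of them.*

Since $\omega$ is arbitrary, there is no finiteness principle for convex interpolation of values in $C^m(\mathbb R^n)$, for any $m\ge3$ and $n\ge2$.

## 6 Discussion

The scalar model (1) can lose an unbounded factor, and the matrix model (2) removes this loss. The loss from aggregation cannot be removed by better models on a bounded number of points. In particular, performance estimation of multivariate second-order methods on $\mathcal F_\nu$ cannot rest on bounded-point interpolation conditions, even approximate ones.

These statements concern the information in the oracle answers. They do not give a faster method, and they do not prevent sharp worst-case rates from being proved with two-point inequalities. Our examples are also very ill-conditioned.

We did not optimize the constant in Theorem 1, and we proved that theorem only for $\nu=1$ and the Euclidean norm. Theorems 2–4 extend to any norm, by equivalence of norms. The case $\nu=0$, which is allowed in [5], is not covered.

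---

# Appendix

## A Lower model at one point

### A.1 Proof of Lemma 1

We use the tangent plane at an auxiliary point, as in the classical proof of co-coercivity [11, Theorem 2.1.5]. Put $A=\nabla^2f(x)$ and $w=(A+H\|h\|I)^{-1}Ah$. Since $0\preceq (A+H\|h\|I)^{-1}A\preceq I$, we have $\|h-\tau w\|\le\|h\|$ for $\tau\in[0,1]$. Let
$$
\varphi(\tau):=f(x+\tau w)+\langle\nabla f(x+\tau w),h-\tau w\rangle .
$$
By convexity, $f(x+h)\ge\varphi(1)$. Moreover,
$$
\varphi'(\tau)=\langle\nabla^2f(x+\tau w)w,h-\tau w\rangle\ \ge\ \langle Aw,h-\tau w\rangle-\tau H\|w\|^2\|h\|.
$$
Integration gives
$$
\varphi(1)-\varphi(0)\ge\langle Ah,w\rangle-\tfrac12\langle(A+H\|h\|I)w,w\rangle=m_H(A;h).\qquad\square
$$

### A.2 Proof of Theorem 1

**Lemma 2.** *There is an absolute constant $C\ge1$ with the following property. For every $A\succeq0$ and every unit vector $u$, there is $g\in\mathcal F_1(C)$ such that $g(0)=0$, $\nabla g(0)=0$, $\nabla^2g(0)=A$, and $g(su)\le m_1(A;su)$ for all $s>0$.*

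**Proof.** We may assume $n\ge2$, since the case $n=1$ follows by restriction to a line. We may also assume $A\succ0$. The general case follows by applying the result to $A+\varepsilon I$ and using the Arzelà–Ascoli theorem.

*Construction.* For $h\in\mathbb R^n$ and $\tau>0$, put $s=\langle u,h\rangle$, $d=(\tau^3+|s|^3)^{1/3}$, and
$$
q(h,\tau):=\tfrac12\langle A^2(A+\tau I)^{-1}h,h\rangle,\qquad p(s,\tau):=\tfrac16(d-2s)_+^3 .
$$
In the eigenbasis of $A$, the function $q$ is a sum of quadratic-over-linear terms. So it is jointly convex. The function $p$ is convex because $d$ is a norm of $(s,\tau)$. Hence
$$
g(h):=\inf_{\tau>0}\Phi(h,\tau),\qquad \Phi:=q+p,
$$
is a finite convex function. For $h=su$ with $s>0$, the choice $\tau=s$ gives $p=0$. Thus $g(su)\le m_1(A;su)$.

Letting $\tau\to0$ gives $g(h)\le\frac12\langle Ah,h\rangle+\frac92\|h\|^3$. On the other hand, $A^2(A+\tau I)^{-1}\succeq A-\tau I$, so
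$$
g(h)\ge\tfrac12\langle Ah,h\rangle+\inf_{\tau>0}\Bigl[\tfrac16(\tau-2\|h\|)_+^3-\tfrac\tau2\|h\|^2\Bigr].
$$
Therefore,
$$
g(h)=\tfrac12\langle Ah,h\rangle+O(\|h\|^3). \tag{4}
$$

*The minimizer.* Denote $w=A(A+\tau I)^{-1}h$ and $\pi=\tau(1-2s/d)_+$. Then $\Phi_\tau=\frac12(\pi^2-\|w\|^2)$ and $\pi\le3\tau$. Where $\pi>0$, we have $s/d<\frac12$, and so
$$
\pi_\tau=1-\frac{2s|s|^3}{d^4}\ge\frac78,\qquad |\pi_s|=\frac{2\tau^4}{d^4}\le2 .
$$
Fix $h\ne0$. As $\tau$ grows, $\|w\|$ stays positive and decreases, while $\pi$ is nondecreasing from $0$ to $\infty$. Hence there is a unique minimizer $\tau(h)>0$, and at this point
$$
0<\|w\|=\pi\le3\tau. \tag{5}
$$
By the implicit function theorem, $\tau(\cdot)$ is $C^1$ and $g$ is $C^2$ on $\mathbb R^n\setminus\{0\}$. Both are $C^\infty$ where $s\ne0$. Since $\|w\|$ is $1$-Lipschitz in $h$, differentiation of $\|w\|=\pi$ gives
$$
\|\nabla\tau(h)\|\le\frac{1+2}{7/8}<4 .
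$$

*Third derivatives.* Let $s\neq0$, let $e$ be a unit vector, and put $v=(e,\langle\nabla\tau,e\rangle)$. On the graph of $\tau(\cdot)$, both $\Phi_\tau$ and its derivative along $v$ vanish. Hence
$$
D^2g(h)[e]^2=D^2\Phi[v]^2,\qquad D^3g(h)[e]^3=D^3\Phi[v]^3 .
$$
The third derivatives of $q$ are $q_{hhh}=0$ and, by (5),
$$
|q_{hh\tau}[e,e]|=\|A(A+\tau I)^{-1}e\|^2\le1,\qquad |q_{h\tau\tau}[e]|\le\frac{2\|w\|}{\tau}\le6,\qquad |q_{\tau\tau\tau}|\le\frac{3\|w\|^2}{\tau^2}\le27 .
$$
The third derivatives of $(d-2s)^3$ are homogeneous of degree zero. They extend continuously to each closed quadrant without the origin, so they are bounded. Thus $|D^3g(h)[e]^3|$ is bounded by an absolute constant. By polarization, the trilinear form $D^3g(h)$ has norm at most an absolute constant $C\ge1$.

Integrate this bound along segments that avoid the origin and do not lie in the hyperplane $s=0$. Such segments are dense, so $\nabla^2g$ is $C$-Lipschitz on $\mathbb R^n\setminus\{0\}$. Consequently, $g$ is $C^2$ at the origin as well, and (4) identifies its derivatives there. $\square$

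The first inequality of Theorem 1 is Lemma 1. The last one follows by comparing eigenvalues. For the middle one, apply Lemma 2 to the matrix $\frac CHA$ and $u=h/\|h\|$. Set
$$
G(y):=f(x)+\langle\nabla f(x),y-x\rangle+\tfrac HC\,g(y-x).
$$
Then $G\in\mathcal F_1(H)$ has the same data at $x$ as $f$, and
$$
\tfrac HC\,g(h)\le\tfrac HC\,m_1\bigl(\tfrac CHA;h\bigr)=m_{H/C}(A;h).\qquad\square
$$

## B A family of convex functions in the plane

It suffices to construct our examples for $n=2$. For larger $n$, we let the functions depend only on the first two coordinates, and we restrict any competing function $G$ to the plane. From now on, $x$ and $y$ are scalar coordinates.

Fix $N$ and $\eta\in(0,\frac18]$. Put $L=N+3$ and $J=\{2,\dots,L-1\}$, so that $|J|=N+1$. For $1\le i\le L$, denote
$$
\mu_i:=i-\tfrac12,\qquad \Delta_i v:=v(i-1)-2v(\mu_i)+v(i).
$$
Note that $\Delta_iv\ge0$ for convex $v$.

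Fix an even $C^\infty$ probability density $\sigma$ supported in $[-\eta,\eta]$. The *spline* of a sequence $(v_i)_{i\in\mathbb Z}$ is the convolution $v$ of its piecewise linear interpolant with $\sigma$. It equals this interpolant at distance at least $\eta$ from the integers. With $k_i=v_{i-1}-2v_i+v_{i+1}$, we have
$$
v''(x)=\sum_ik_i\,\sigma(x-i),\qquad |v(i)-v_i|\le\tfrac\eta2|k_i|.
$$

Let $c(x)$ be the spline of $(2i^2)$ plus $\eta x^2$. For $j\in J$, let $b_j$ be the spline of the sequence equal to $(-1)^{L-i}$ for $j\le i\le L$, and to zero otherwise. With $C_1:=3(L+2)^2$, the formulas above give
$$
c''\ge|b_j''|+2\eta,\qquad 0\le\Delta_ic\le5\eta,\qquad c\ge0,\qquad c\le C_1\ \text{ on }[-1,L+2]. \tag{6}
$$
The functions $b_j$ have the following properties.

* **(a)** $b_j$ vanishes outside $[1-\eta,\,L+1+\eta]$.
* **(b)** For $1\le i\le L$ with $i\ne j$, we have $b_j(x)=\beta_{ij}(x-\mu_i)$ when $|x-\mu_i|\le\frac14$, where $|\beta_{ij}|\le2$.
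* **(c)** All $b_j$ coincide near $x=L$, and $\beta:=b_j(L)\ge\frac12$.

Put $R=L+4$. Fix a $C^\infty$ function $\zeta$ equal to $1$ on the disc of radius $2R$ about the origin, and to $0$ outside the disc of radius $3R$. Let $\theta(x,y)=\vartheta(\sqrt{x^2+y^2})$, where $\vartheta\in C^\infty$ vanishes on $[0,R]$, $\vartheta''>0$ on $(R,\infty)$, and $\vartheta''=1$ on $[2R,\infty)$. Then $\theta$ is convex, and its derivatives of each order $k\ge2$ are bounded. For $r\in(0,1]$ and $P\in C^\infty(\mathbb R^2)$, define
$$
f[P]:=\zeta\cdot\bigl(\Lambda y^2+c(x)(y^2+r^2)+P\bigr)+\Lambda'\theta. \tag{7}
$$
On the rectangle $[-2,L+3]\times[-1,1]$, this function equals the expression in brackets.

**Lemma 3.** *For every $K>0$ there are $\Lambda,\Lambda'>0$, independent of $r$, with the following property. Suppose that, on the disc of radius $3R$, the partial derivatives of $P$ of orders $0,1,2$ are bounded by $K$, and*
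$$
|P_{xx}|\le(c''-\eta)(y^2+r^2),\qquad |P_{xy}|\le K\sqrt{y^2+r^2}. \tag{8}
$$
*Then $f[P]$ is convex. In particular, $f[0]$ is convex.*

**Proof.** Let $U$ be the expression in brackets in (7), and put $K'=K+2\max_{|x|\le3R}|c'(x)|$. On the disc of radius $3R$,
$$
U_{xx}\ge\eta(y^2+r^2),\qquad |U_{xy}|\le K'\sqrt{y^2+r^2},\qquad U_{yy}\ge2\Lambda-K .
$$
For $2\Lambda=K+K'^2/\eta$, this gives $\nabla^2U\succeq0$. Hence $\nabla^2f[P]\succeq0$ on the disc of radius $2R$.

On the closed annulus with radii $2R$ and $3R$, the Hessian of $\zeta U$ is bounded uniformly in $r$ and $P$, while $\nabla^2\theta$ is uniformly positive definite. So a large $\Lambda'$ gives $\nabla^2f[P]\succeq0$ there. Beyond radius $3R$, we have $f[P]=\Lambda'\theta$. $\square$

## C Proof of Theorem 2

We use a small parameter $t>0$ and the scales
$$
\rho:=t^{3/\nu},\qquad r:=\rho\,t^2,\qquad s:=r/\sqrt\eta .
$$
Thus $s=o(\rho)$, $\rho=o(t)$ and $rt=\rho^{1+\nu}$. Constants in $O(\cdot)$ may depend on $N,\eta,\nu$, but not on $t$.

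For $h>0$, let $T(x,h)$ be the triple of points $(x,0.9h)$, $(x,h)$, $(x,1.1h)$. The set $X$ consists of

* the triples $T(i,2t)$, for $0\le i\le L$;
* the triple $T(0,\rho)$ and the triples $T(\mu_i,\rho)$, for $1\le i\le L$;
* the points $(-1,0)$, $(0,0)$ and $(L+2,0)$.

It has $6L+9=6N+27$ points. We take $z:=(L,-s)$.

Fix $\chi\in C^\infty(\mathbb R)$ with $0\le\chi\le1$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. For $j\in J$, set
$$
P_j(x,y):=r\,y\,b_j(x)\Bigl[\chi\Bigl(\frac yt\Bigr)-\chi\Bigl(\frac{2y}\rho-2\Bigr)\sum_{1\le i\le L,\ i\ne j}\chi\Bigl(\frac{x-\mu_i}t\Bigr)\Bigr]. \tag{9}
$$
Let $f:=f[0]$ and $f_j:=f[P_j]=f+P_j$.

The first lemma shows that removing one triple allows a much smaller value at $z$.

**Lemma 4.** *There are $\Lambda,\Lambda',C_0$, independent of $t$, such that for all small $t$:*

1. *$f$ and all $f_j$ belong to $\mathcal F_\nu(C_0)$;*
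2. *$f_j=f$ near every point of $X\setminus T(\mu_j,\rho)$;*
3. *all $f_j$ coincide near $z$, and $f_j(z)=f(z)-\beta r^2/\sqrt\eta$.*

**Proof.** The bracket in (9) vanishes near $T(i,2t)$ for all $i$, and near $T(\mu_i,\rho)$ for $i\ne j$. By (a), $b_j$ vanishes near $-1$, $0$ and $L+2$. This proves the second claim. Near $z$ the bracket equals $1$, so (c) gives the third.

For the first claim, use (b) to write $P_j=V-\sum_{i\ne j}W_i$, where
$$
V=r\,y\,b_j(x)\chi(y/t),\qquad W_i=\beta_{ij}\,r\rho t\;\phi\Bigl(\frac{x-\mu_i}t,\frac y\rho\Bigr),\qquad \phi(\xi,v):=\xi\chi(\xi)\,v\chi(2v-2).
$$

All derivatives of $V$ of order at most $3$ are $O(r/t^2)=O(1)$. Also,
$$
|V_{xx}|\le r|y||b_j''|,\qquad V_{xy}=O(r).
$$

Since $\rho\le t$ and $r\rho t=\rho^{2+\nu}$, the derivatives of $W_i$ of order $k\le3$ are $O(\rho^{2+\nu-k})$. So its Hessians at two points at distance $d$ differ by
$$
O\bigl(\min\{\rho^\nu,\rho^{\nu-1}d\}\bigr)=O(d^\nu).
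$$
Further, $W_i$ is supported where $y\ge\rho/2$. Hence
$$
(W_i)_{xx}=O(r\rho/t)=O(t\rho^2)\quad\text{implies}\quad |(W_i)_{xx}|\le O(t)\,y^2,
$$
and $(W_i)_{xy}=O(r)$.

Altogether, $(P_j)_{xy}=O(r)$ and, for small $t$,
$$
|(P_j)_{xx}|\le r|y||b_j''|+O(t)\,y^2\le(|b_j''|+\eta)(y^2+r^2).
$$
By (6), conditions (8) hold with $K$ independent of $t$. Lemma 3 now gives convexity.

Finally, the second and third derivatives of $f$ and $V$ are bounded on $\mathbb R^2$, uniformly in $t$. So their Hessians are uniformly $\nu$-Hölder, as are those of the $W_i$. $\square$

The second lemma shows that the complete data determine the value at $z$ much more accurately. We bound the linear coefficient of a nonnegative, almost quadratic function by its other two coefficients, as in Glaeser's inequality [10]. Put
$$
C_2:=2C_1+L(4C_1+5)+1 .
$$
This constant depends only on $N$.

**Lemma 5.** *Fix $H>0$. For all small $t$, every $G\in\mathcal F_\nu(H)$ with $G=f$ on $X$ satisfies $|G(z)-f(z)|\le C_2r^2$.*

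**Proof.** Let $u=G-f$ and $w(x)=u_y(x,0)$. Below, $o(\cdot)$ refers to $t\to0$ and is uniform in $G$.

*Vertical lines.* In the region considered, $f(x,\cdot)$ is a quadratic polynomial. Hence $u_{yy}(x,\cdot)$ is $\nu$-Hölder with constant $H$. If $u$ vanishes on $T(x,h)$, then by Rolle's theorem both $u_y(x,\cdot)$ and $u_{yy}(x,\cdot)$ have zeros in $[0.9h,1.1h]$. Therefore,
$$
|u_{yy}(x,y)|\le3Hh^\nu\quad\text{for }|y|\le1.1h,\qquad\quad |w(x)|\le4Hh^{1+\nu}.
$$
For $h=\rho$, the second bound equals $4Hrt$. Thus
$$
s\,w(0)=o(r^2),\qquad s\,w(\mu_i)=o(r^2),\quad 1\le i\le L. \tag{10}
$$
The first bound gives, for every $x\in\{0,\frac12,1,\dots,L\}$,
$$
u(x,\pm s)=u(x,0)\pm s\,w(x)+o(r^2). \tag{11}
$$
Equivalently,
$$
G(x,\pm s)=G(x,0)+(\Lambda+c(x))s^2\pm s\,w(x)+o(r^2). \tag{12}
$$

*The axis.* The convex function $G(\cdot,0)$ equals $c(x)r^2$ at $x=-1,\,0,\,L+2$. So it is at most $C_1r^2$ on $[0,L]$. On the same interval, since $c(-1)\le3$,
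$$
G(x,0)\ge G(0,0)+x\bigl(G(0,0)-G(-1,0)\bigr)\ge-3Lr^2\ge-C_1r^2 .
$$
Hence $\Delta_iG(\cdot,0)\le4C_1r^2$ and $|u(L,0)|\le2C_1r^2$.

*The chain.* By convexity, $\Delta_iG(\cdot,\pm s)\ge0$. Using (12) with both signs, together with (6) and $\eta s^2=r^2$, we get
$$
s\,|\Delta_iw|\le\Delta_iG(\cdot,0)+s^2\Delta_ic+o(r^2)\le(4C_1+5)r^2+o(r^2).
$$
By (10), the same bound holds for $s\,|w(i-1)+w(i)|$. Starting from $s\,w(0)=o(r^2)$ and summing over $i$, we obtain
$$
s\,|w(L)|\le L(4C_1+5)r^2+o(r^2).
$$
Now (11) at $x=L$ gives $|u(z)|\le(C_2-1)r^2+o(r^2)$. $\square$

We can now finish the proof. Given $N$ and $M$, choose $\eta=(2MC_2)^{-2}$. Take $\Lambda,\Lambda',C_0$ from Lemma 4. Then choose $t$ so small that Lemma 4 holds, and Lemma 5 holds with $H=MC_0$. Put
$$
\delta_0:=\beta r^2/\sqrt\eta\ \ge\ MC_2r^2 .
$$

A set $S\subseteq X$ with $|S|\le N$ misses one of the $N+1$ disjoint triples $T(\mu_j,\rho)$, $j\in J$. By Lemma 4, the corresponding $f_j$ has the same data on $S$ as $f$. Hence $\ell_{S,C_0}(z)\le f(z)-\delta_0$.

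By Lemma 5, $\ell_{X,MC_0}(z)\ge f(z)-\delta_0/M$. Dividing all functions by $C_0$, we obtain (3) with $\delta=\delta_0/C_0$. $\square$

## D Convex interpolation

### D.1 Proof of Theorem 3

Let $n\ge2$, and fix $N$ and $M>1$. Take the functions of Appendix C, divided by $C_0$. On $X$, prescribe the derivatives of $f$ up to the required order. At $z$, prescribe the common derivatives of the functions $f_j$.

By Lemma 4, any $N$ points of these data are interpolated by some $f_j\in\mathcal F_\nu(1)$. An interpolant $G\in\mathcal F_\nu(M)$ of all the data would satisfy $G=f$ on $X$ and $|G(z)-f(z)|=\delta$. But Lemma 5, which uses only function values, gives $|G(z)-f(z)|\le\delta/M$. So no such $G$ exists.

For $n=1$, we show that $N=2$ and $M=3$ suffice. Order the points, and use an interpolant of each consecutive pair on the interval between them. Use the first and the last of these interpolants on the two unbounded intervals as well. The resulting function $G$ is $C^2$, and $G''\ge0$.

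Let $x<x'$ lie in different pieces. Split $G''(x')-G''(x)$ at the first and the last data points in $[x,x']$. Each of the three terms is at most $|x'-x|^\nu$ in absolute value. For the middle term, this holds because the two data points have a common interpolant. Hence $G\in\mathcal F_\nu(3)$. $\square$

### D.2 Proof of Theorem 4

We use Appendix B with $\eta=1/(30L)$, small $r$, and
$$
P_j(x,y):=b_j(x)(r^2-y^2),\qquad j\in J.
$$
By (6), Lemma 3 applies with $K$ independent of $r$. So $f=f[0]$ and $f_j=f[P_j]$ are convex. Their derivatives of orders $2,\dots,m$ are bounded by some $C_0$ independent of $r$.

Prescribe the values of $f$ at the points
$$
(k/2,\pm r),\ \ 0\le k\le2L;\qquad (0,0);\qquad (\mu_i,0),\ \ 1\le i\le L.
$$
At $(L,0)$, prescribe the value $f(L,0)+\beta r^2$. By (a)–(c), $f_j$ attains all these values except the one at $(\mu_j,0)$. Hence any $N$ of them are attained by some $f_j$.

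Suppose that a convex $C^2$ function $G$ attains all the values, and that its Hessian has modulus of continuity $C_0\omega$. Put $p_i(y)=\Delta_iG(\cdot,y)\ge0$. Then
$$
p_i(\pm r)=2r^2\Delta_ic\le10\eta r^2 .
$$
By Taylor's formula, as $r\to0$ and uniformly in $G$,
$$
0\le p_i(2r)+p_i(-2r)=4\bigl(p_i(r)+p_i(-r)\bigr)-6p_i(0)+o(r^2).
$$
So $0\le p_i(0)\le14\eta r^2$ for small $r$. We also have $0\le\Delta_if(\cdot,0)\le5\eta r^2$.

Thus $u=G(\cdot,0)-f(\cdot,0)$ satisfies $|\Delta_iu|\le14\eta r^2$. Since $u(0)=u(\mu_i)=0$, we obtain
$$
|u(L)|\le14L\eta r^2<\tfrac12r^2 .
$$
This contradicts $u(L)=\beta r^2$. Dividing the prescribed values by $C_0$ completes the proof. $\square$
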